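\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\wcut}{w_{\mathrm{cut}}}
\newcommand{\wcov}{w_{\mathrm{cov}}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Each Half of the Johnson--Lindenstrauss Transform\\ Keeps the Other Half Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blocki, Blum, Datta and Sheffet proved that a Gaussian random projection is differentially private under bounded rank-one changes, provided the input has large singular values. We give a one-page, self-contained proof. Write the projection as the sum of two independent projections, and change the input in one of them at a time. In each step the untouched half acts as the noise of an ordinary Gaussian mechanism.

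The proof never compares the densities of Gaussians with different covariances. It therefore needs no determinant, matrix inverse, eigenvalue perturbation bound, divergence formula or composition theorem. The privacy of both algorithms of Blocki et al., for cut queries and for directional variance queries, follows in a few lines each, with the original constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Johnson--Lindenstrauss (JL) transform~\cite{JL84} replaces a matrix $D$ by $MD$, where $M$ has $r$ rows of independent standard Gaussians. Blocki, Blum, Datta and Sheffet~\cite{BBDS12} discovered that this operation is differentially private with no noise added to its output. Their main theorem concerns two matrices $D,D'$ whose difference has rank one and norm at most $1$, and whose singular values are all at least $w$. It says that $MD$ and $MD'$ are $(\epsilon,\delta)$-indistinguishable, for a threshold $w=\tilde O(\sqrt r/\epsilon)$ that does not depend on the size of $D$. They obtain two private algorithms. One publishes a graph Laplacian and the other publishes a covariance matrix.

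The theorem looks harder than the privacy of the Gaussian mechanism. There the data moves the mean of a Gaussian, whereas here it moves the covariance. The log-ratio of the two densities then contains a determinant term and a quadratic term. Each can be of order $r/w$, and a proof must show that they cancel down to order $\sqrt r/w$. Existing proofs get this cancellation either from a composition theorem or by computing both terms.

We show that the comparison can be skipped, because the change of covariance is two changes of mean. This gives one short argument (Theorem~\ref{thm:main}) that covers the general theorem and both algorithms.

One point about parameters should be stated at the outset. The privacy theorems of~\cite{BBDS12} are written with no upper bound on $\epsilon$. Their proofs need $\epsilon<1.18\ln(2/\delta)$, and the statements are false for very large $\epsilon$. Theorem~\ref{thm:main} holds for every $\epsilon>0$, and it accepts the original values of $w$ for all $r$, all $\delta$ and all $\epsilon\le1.5\ln(2/\delta)$. When $w\ge7$ and $\delta\le1/2$, it accepts them up to a constant fraction of the value of $\epsilon$ at which privacy fails (Appendix~\ref{app:range}).

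\paragraph{Our technique.} The whole idea is visible when the database is a single number $a\ge w$, with neighbor $a+1$. The output is $aY$, where $Y\sim\N(0,I_r)$. Write $\sqrt2\,Y=g+h$ for independent standard Gaussian vectors $g,h$, and pass from one output to the other in two steps:
\[
ag+ah\quad\longrightarrow\quad(a+1)g+ah\quad\longrightarrow\quad(a+1)g+(a+1)h .
\]
In the first step, fix $g$. The output is shifted by a vector of length about $\sqrt r$, and the shift is masked by the independent noise $ah$. This is the Gaussian mechanism, which is private once $a$ is about $\sqrt{r\ln(1/\delta)}/\epsilon$. In the second step, fix $h$ and let $(a+1)g$ be the noise. The same two steps work for matrices.

\paragraph{Organization.} After reviewing earlier work, we fix notation in Section~\ref{sec:prelim}. Section~\ref{sec:main} proves the main theorem and compares the proof with earlier ones. Sections~\ref{sec:graph} and~\ref{sec:cov} treat the two algorithms, and Section~\ref{sec:open} raises two questions. Appendix~\ref{app:range}, on large $\epsilon$, is not used in the main proofs.

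\subsection{Related Work}

The two algorithms below and their utility analyses are due to Blocki et al.~\cite{BBDS12}. Kairouz, Oh and Viswanath~\cite{KOV15} improved the parameters through a sharper composition theorem. Sheffet~\cite{She15} analyzed all $r$ rows together, for data whose rows have bounded norm, and removed a factor $\log r$. Lev et al.~\cite{LSS25} gave a simpler and tighter analysis for the deletion of a bounded row by evaluating the R\'enyi divergence. That calculation is extended to rank-two changes of the covariance in~\cite{LSS26}. Wei et al.~\cite{WLMZ23} computed the exact privacy profile of a pair of Gaussians and applied it to random projections. Alabi et al.~\cite{AKTVZ23} showed that Gaussian samples hide a small relative change of the covariance in Frobenius norm. All of these analyses compare two Gaussians with different covariances.

The work closest to our argument concerns a projection followed by \emph{added} noise. Hardt and Roth~\cite[Lemma~4.1]{HR12} and Kenthapadi et al.~\cite{KKMM13} fix the projection and apply the Gaussian mechanism of Dwork et al.~\cite{DKMMN06}. Claim~\ref{clm:shift} is their argument, with the tail estimated by an exponential moment of the privacy loss, as in~\cite{BS16}. Raising the singular values by appending $wI$ appears in~\cite{She15}, and its equivalence to adding noise is pointed out in~\cite{LSS25}. Hybrid arguments are also standard. Our contribution is to draw the noise from the projection of the private data itself, by splitting the projection in two. We know of no earlier proof that does this.

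\section{Definitions, Preliminaries and Notation}
\label{sec:prelim}

\paragraph{Privacy.} Throughout, $\epsilon>0$, $0<\delta<1$, $r$ is a positive integer, and $\ell=\ln(2/\delta)$.

\begin{definition}[\cite{DMNS06,DKMMN06}]
Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in\mathcal S]\le e^\epsilon\Pr[X'\in\mathcal S]+\delta$ for every measurable $\mathcal S$, and the same holds with $X$ and $X'$ exchanged. An algorithm is \emph{$(\epsilon,\delta)$-differentially private} if its outputs on any two neighboring inputs are so related.
\end{definition}

The relation is preserved when one function is applied to both sides. Using the definition twice gives
\begin{equation}
\label{eq:chain}
X\approx_{\alpha,\beta}X'\approx_{\alpha,\beta}X''\quad\Longrightarrow\quad X\approx_{2\alpha,\,(1+e^\alpha)\beta}X''.
\end{equation}
Two graphs on $n$ vertices with weights in $[0,1]$ are neighbors if they differ in the weight of one pair. Two $n\times d$ matrices are neighbors if they differ in one row, by a vector of length at most $1$.

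\paragraph{Linear algebra.} We write $\Sigma\succeq\Sigma'$ if $\Sigma-\Sigma'$ is positive semidefinite, that is, if it equals $R\T R$ for some $R$. The standard basis vectors are $e_i$, and $P=I-\frac1n\1\1\T$ is the orthogonal projection onto $\1^\perp$.

\paragraph{Gaussians.} A \emph{Gaussian matrix} has $r$ rows, as many columns as the context requires, and independent $\N(0,1)$ entries. If $M$ is a Gaussian matrix, the rows of $MB$ are independent $\N(0,B\T B)$ vectors. Hence
\begin{equation}
\label{eq:gram}
\text{the law of $MB$ depends on $B$ only through $B\T B$.}
\end{equation}
For $g\sim\N(0,I_r)$ we use the two elementary integrals
\begin{equation}
\label{eq:mgf}
\E\,e^{\langle z,g\rangle}=e^{\|z\|^2/2},\qquad \E\,e^{t\|g\|^2/2}=(1-t)^{-r/2}\quad(t<1).
\end{equation}
The JL lemma is needed only for utility and in the appendix.

\begin{theorem}[JL lemma; see {\cite[Examples~2.11--2.12]{Wai19}}]
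\label{thm:JL}
For a Gaussian matrix $M$, a fixed vector $x$ and $0<\eta<1$, we have $\bigl|\frac1r\|Mx\|^2-\|x\|^2\bigr|\le\eta\|x\|^2$ with probability at least $1-2e^{-\eta^2r/8}$.
\end{theorem}

\paragraph{Graphs.} Let $G$ have weights $c_{ab}$. Its edge matrix $E_G$ has a row $\sqrt{c_{ab}}\,(e_a-e_b)\T$ for each pair $a<b$, and its Laplacian is $L_G=E_G\T E_G$. The weight of the cut $(S,\bar S)$ is $\Phi_G(S)=\1_S\T L_G\1_S$. The complete graph has Laplacian $nP$.

\section{Publishing a Random Projection}
\label{sec:main}

\subsection{The Main Theorem}

\begin{theorem}
\label{thm:main}
Let $w>0$ satisfy
\begin{equation}
\label{eq:w}
\epsilon^2w^2\ \ge\ (8\ell+6\epsilon)(r+2\ell+\epsilon).\tag{$*$}
\end{equation}
Suppose that $D'-D=uv\T$ with $\|u\|=1$, and that $D\T D\succeq w^2vv\T$ and ${D'}\T D'\succeq w^2vv\T$. Then $MD\approx_{\epsilon,\delta}MD'$ for a Gaussian matrix $M$.

In particular, this holds whenever $D'-D$ has rank at most one and norm at most $1$, and both matrices have full column rank with all singular values at least $w$.
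\end{theorem}

The last sentence is a special case because $I\succeq vv\T$ when $\|v\|\le1$. The theorem rests on the following form of the Gaussian mechanism, in which the shift is itself Gaussian.

\begin{claim}
\label{clm:shift}
Let $\alpha,s,w>0$ satisfy $\alpha^2w^2\ge(s+\alpha)(s+r)$, and let $B\T B\succeq w^2vv\T$. Let $g\sim\N(0,I_r)$, let $X$ be a random matrix that may depend on $g$, and let $M$ be a Gaussian matrix independent of $(X,g)$. Then
\[
X+gv\T+MB\ \approx_{\alpha,\,e^{-s/2}}\ X+MB .
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Claim~\ref{clm:shift}]
Put $\alpha=\epsilon/2$, $s=\epsilon+2\ell$ and $\beta=e^{-s/2}$. The numerical hypothesis of the claim is then exactly~\eqref{eq:w}. For independent Gaussian matrices $M_1,M_2$,
\[
M_1D+M_2D\ \approx_{\alpha,\beta}\ M_1D'+M_2D\ \approx_{\alpha,\beta}\ M_1D'+M_2D' .
\]
The first step is the claim with $X=M_1D$, $g=M_1u$ and noise $M_2D$. The second is the claim with $X=M_2D$, $g=M_2u$ and noise $M_1D'$. The two ends are distributed as $\sqrt2\,MD$ and $\sqrt2\,MD'$. Now apply~\eqref{eq:chain}, noting that $(1+e^\alpha)\beta\le2e^{-\ell}=\delta$.
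\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:shift}]
Replacing $(X,g)$ by $(X+gv\T,-g)$ exchanges the two sides, so one inequality suffices. Write $B\T B=w^2vv\T+R\T R$. By~\eqref{eq:gram} we may replace $MB$ by $whv\T+M_0R$, where $h\sim\N(0,I_r)$ and the Gaussian matrix $M_0$ are independent of each other and of $(X,g)$.

Fix $X$, $g$ and $M_0$, and put $z=g/w$. The two sides are $F(h+z)$ and $F(h)$ for the same function $F(y)=X+M_0R+wyv\T$. The standard Gaussian density $\varphi$ satisfies
\[
\varphi(h)=e^{\Lambda}\varphi(h+z),\qquad\text{where }\ \Lambda=\langle z,h\rangle+\tfrac12\|z\|^2 .
\]
Integrating over the $h$ with $F(h+z)\in\mathcal S$ and $\Lambda\le\alpha$, and then averaging over $X,g,M_0$, gives
\[
\Pr[F(h+z)\in\mathcal S]\ \le\ e^\alpha\Pr[F(h)\in\mathcal S]+\Pr[\Lambda>\alpha].
\]
To bound the last term take $\lambda=s/\alpha$, so that $\lambda(\lambda+1)/w^2\le s/(s+r)$ by hypothesis. Applying~\eqref{eq:mgf} first to $h$ and then to $g$,
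\[
\E\,e^{\lambda\Lambda}=\E\exp\Bigl(\frac{\lambda(\lambda+1)}{2w^2}\|g\|^2\Bigr)\le\Bigl(1+\frac sr\Bigr)^{r/2}\le e^{s/2}.
\]
Markov's inequality gives $\Pr[\Lambda>\alpha]\le e^{-\lambda\alpha}e^{s/2}=e^{-s/2}$.
\end{proof}

It remains to check the thresholds used in~\cite{BBDS12} for graphs and for matrices, which are
\[
\wcut=\frac{\sqrt{32r\ell}}{\epsilon}\ln\frac{4r}\delta
\qquad\text{and}\qquad
\wcov=\frac{16\sqrt{r\ell}}{\epsilon}\ln\frac{16r}\delta\ \ge\ \wcut .
\]

\begin{fact}
\label{fact:w}
If $\epsilon\le\frac32\ell$, and in particular if $\epsilon\le1$, then $\wcut$ and $\wcov$ satisfy~\eqref{eq:w}.
\end{fact}

\begin{proof}
Since $\ell>\ln2>\frac23$, the right side of~\eqref{eq:w} is at most $17\ell(r+\frac72\ell)\le85r\ell^2$. Since $\ln^2(4r/\delta)\ge(\ell+\ln2)^2\ge4\ell\ln2\ge\frac83\ell$, the left side is at least $\frac{256}3r\ell^2>85r\ell^2$.
\end{proof}

\paragraph{Comment.} In this range the least $w$ satisfying~\eqref{eq:w} is $O\bigl((\sqrt{r\ell}+\ell)/\epsilon\bigr)$. So the proof also removes the factor $\log r$ from the original thresholds, as Sheffet~\cite{She15} did for bounded rows.

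\subsection{Comparison with Other Proofs}

Table~\ref{tab:proofs} lists the tools that each proof uses. Three difficulties of the earlier proofs do not arise here.

First, there is no cancellation to establish. The privacy loss $\Lambda$ is a centered term of order $\sqrt r/w$ plus a term of order $r/w^2$. No term of order $r/w$ ever appears.

Second, the difference ${D'}\T D'-D\T D$ is never examined. For the neighbors of~\cite{BBDS12} it can be indefinite, of rank two and of arbitrarily large norm. The rank-one formula of~\cite{LSS25}, the shortest earlier analysis we know, suits the graph case but does not directly apply to this one.

Third, singular covariances need no special care. The only density in the proof is that of $\N(0,I_r)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.3cm}|p{5.6cm}|p{5.6cm}|}
\hline
Proof & Linear algebra & Probability\\
\hline
Blocki et al.~\cite{BBDS12} & Pseudo-determinants, pseudo-inverses, Weyl's and Lidskii's inequalities & Gaussian tails, advanced composition\\
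\hline
Sheffet~\cite{She15} & Matrix determinant lemma, Sherman--Morrison formula & Two-sided $\chi^2$ concentration\\
\hline
Alabi et al.~\cite{AKTVZ23} & Spectrum and determinant of the relative covariance & Concentration of a Gaussian quadratic form\\
\hline
Wei et al.~\cite{WLMZ23} & Spectrum and determinant of the relative covariance & Generalized $\chi^2$ distribution functions\\
\hline
Lev et al.~\cite{LSS25,LSS26} & Determinants of rank-one and rank-two updates & R\'enyi divergence of two general Gaussians, an estimate of it, conversion to $(\epsilon,\delta)$\\
\hline\hline
This paper & A positive semidefinite matrix equals $R\T R$ & The integrals~\eqref{eq:mgf}, Markov's inequality\\
\hline
\end{tabular}
\caption{Ingredients of privacy proofs for Gaussian projections. The papers use different notions of neighboring inputs. In their settings, \cite{WLMZ23} and~\cite{LSS25} give sharper constants than ours.}
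\label{tab:proofs}
\end{table}

\section{Publishing a Graph Laplacian}
\label{sec:graph}

In this section and the next, $\eta,\nu\in(0,1)$ are accuracy parameters and $r=\lceil8\ln(2/\nu)/\eta^2\rceil$. The privacy statements hold for every positive integer $r$. For graphs we assume $n\ge2w$, as in~\cite{BBDS12}.

\begin{algorithm}[\cite{BBDS12}, where $w=\wcut$]
\label{alg:graph}
Given $G$, form the graph $H$ with weights $\frac wn+(1-\frac wn)c_{ab}$. Draw a Gaussian matrix $M$ and publish $\tilde L=\frac1r(ME_H)\T(ME_H)$. The estimate of a cut is
\[
\hat\Phi(S)=\frac{\1_S\T\tilde L\1_S-\frac wn|S|(n-|S|)}{1-w/n}.
\]
\end{algorithm}

\begin{theorem}
\label{thm:graph}
Algorithm~\ref{alg:graph} is $(\epsilon,\delta)$-differentially private whenever~\eqref{eq:w} holds. In particular it is so for $w=\wcut$ and $\epsilon\le\frac32\ell$.
\end{theorem}

\begin{theorem}[\cite{BBDS12}]
\label{thm:graphutil}
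For each $S$, with probability at least $1-\nu$, we have $|\hat\Phi(S)-\Phi_G(S)|\le\eta\Phi_G(S)+2\eta w|S|$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:graphutil}]
Apply Theorem~\ref{thm:JL} to $E_H\1_S$, whose squared length is $\frac wn|S|(n-|S|)+(1-\frac wn)\Phi_G(S)$. Then divide by $1-\frac wn\ge\frac12$.
\end{proof}

For privacy, we gather weight $w/2$ from the complete graph onto the edge that changes. The square root of such a large weight barely moves.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $G,G'$ differ on the pair $\{a,b\}$, with the larger weight in $G'$, and put $f=e_a-e_b$. Then $L_{H'}=L_H+cff\T$ with $0\le c\le1$. Since $f/\sqrt2$ is a unit vector in $\1^\perp$, we have $L_H\succeq wP\succeq\frac w2ff\T$. Write $L_H=R\T R+\frac w2ff\T$ and set
\[
D=\begin{pmatrix}R\\ \sqrt{w/2}\;f\T\end{pmatrix},\qquad
D'=\begin{pmatrix}R\\ \sqrt{w/2+c}\;f\T\end{pmatrix}.
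\]
Then $D\T D=L_H$ and ${D'}\T D'=L_{H'}$. The two matrices differ only in the last row, by $v=\gamma f$, where $0\le\gamma=\sqrt{w/2+c}-\sqrt{w/2}\le1/\sqrt{2w}$. Hence $w^2vv\T\preceq\frac w2ff\T\preceq L_H\preceq L_{H'}$. Theorem~\ref{thm:main} and~\eqref{eq:gram} give $ME_H\approx_{\epsilon,\delta}ME_{H'}$, and $\tilde L$ is a function of $ME_H$. The second sentence follows from Fact~\ref{fact:w}.
\end{proof}

\section{Publishing the Covariance of a Matrix}
\label{sec:cov}

The input is now an $n\times d$ matrix $A$, and a query asks for the variance $\Phi_A(x)=\|PAx\|^2$ along a unit vector $x$. We take $n\ge d$. This is implicit in~\cite{BBDS12}, where the shifted matrix has rank $d$.

\begin{algorithm}[\cite{BBDS12}, where $w=\wcov$]
\label{alg:cov}
Given $A$, compute a singular value decomposition $PA=U\Sigma V\T$ with $\Sigma$ of size $d\times d$, and put $B=U\sqrt{\Sigma^2+w^2I}\,V\T$. Draw a Gaussian matrix $M$ and publish $\tilde C=\frac1r(MB)\T(MB)$. The estimate along $x$ is $\hat\Phi(x)=x\T\tilde Cx-w^2$.
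\end{algorithm}

\begin{theorem}
\label{thm:cov}
Algorithm~\ref{alg:cov} is $(\epsilon,\delta)$-differentially private whenever~\eqref{eq:w} holds. In particular it is so for $w=\wcov$ and $\epsilon\le\frac32\ell$.
\end{theorem}

\begin{theorem}[\cite{BBDS12}]
\label{thm:covutil}
For each unit vector $x$, with probability at least $1-\nu$, we have $|\hat\Phi(x)-\Phi_A(x)|\le\eta\Phi_A(x)+\eta w^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:covutil}]
Apply Theorem~\ref{thm:JL} to $Bx$, whose squared length is $\Phi_A(x)+w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
For neighbors $A,A'$ set
\[
D=\begin{pmatrix}PA\\ wI\end{pmatrix},\qquad D'=\begin{pmatrix}PA'\\ wI\end{pmatrix}.
\]
Both have all singular values at least $w$. Their difference has rank at most one and norm at most $1$, because $P$ is an orthogonal projection. Also $D\T D=B\T B$ and ${D'}\T D'={B'}\T B'$. Theorem~\ref{thm:main} and~\eqref{eq:gram} give $MB\approx_{\epsilon,\delta}MB'$, and $\tilde C$ is a function of $MB$. The second sentence follows from Fact~\ref{fact:w}.
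\end{proof}

\paragraph{Comment.} For this algorithm the block $wI$ already supplies independent noise, so one use of Claim~\ref{clm:shift} would suffice, in the manner of~\cite{HR12,KKMM13}. The two halves matter in the other cases. A matrix whose singular values are large to begin with has no such block. For graphs, using only the added complete graph as noise gives the claim with about $\sqrt{w/2}$ in place of $w$, which would square the threshold.

\section{Discussion and Open Questions}
\label{sec:open}

\paragraph{Constants.} The chain rule~\eqref{eq:chain} adds the costs of the two steps, although the two halves are independent. Can an equally short argument combine the steps more economically, and reach the constants of~\cite{WLMZ23,LSS25}?

\paragraph{Other projections.} The hybrid step uses only that $M$ is, up to scale, a sum of two independent copies of itself. Matrices with symmetric stable entries share this property. The proof of Claim~\ref{clm:shift}, however, relies on~\eqref{eq:gram}, which is special to Gaussians. What condition on the data should replace $B\T B\succeq w^2vv\T$ for stable projections?

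\appendix

\section{Facts about the Range of $\epsilon$}
\label{app:range}

\paragraph{The range of the original proofs.} Blocki et al.\ show that each row of the projection is $(\epsilon_0,\delta/2r)$-private, with $\epsilon_0=\epsilon/\sqrt{4r\ell}$. They then apply the composition theorem of~\cite{DRV10}, which yields $(\epsilon',\delta)$-privacy for
\[
\epsilon'=\sqrt{2r\ell}\,\epsilon_0+r\epsilon_0(e^{\epsilon_0}-1)\ \ge\ \frac{\epsilon}{\sqrt2}+\frac{\epsilon^2}{4\ell}.
\]
For $\epsilon'\le\epsilon$ one needs $\epsilon\le(4-2\sqrt2)\ell<1.18\,\ell$. Fact~\ref{fact:w} therefore covers the whole range of those proofs.

\paragraph{The range of the original statements.} Put $\kappa=\ln(4r/\delta)$. Consider Algorithm~\ref{alg:graph} with $w=\wcut$, or Algorithm~\ref{alg:cov} with $w=\wcov$. In both cases
\[
32\,r\ell\kappa^2\ \le\ \epsilon^2w^2\ \le\ 1024\,r\ell\kappa^2 .
\]

\begin{fact}
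Suppose that $w\ge7$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\ell\kappa^2$, then~\eqref{eq:w} holds, so the algorithm is $(\epsilon,\delta)$-differentially private.
\item[(b)] If $\delta\le\frac12$ and the algorithm is $(\epsilon,\delta)$-differentially private for all input sizes, then $\epsilon\le C\ell\kappa^2$ for an absolute constant $C$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) By Fact~\ref{fact:w} we may assume $\ell\le\frac23\epsilon$. The right side of~\eqref{eq:w} is then at most
\[
12\epsilon r+28\epsilon^2\le\bigl(\tfrac{12}{32}+\tfrac{28}{49}\bigr)\epsilon^2w^2<\epsilon^2w^2 .
\]

(b) For graphs, compare the empty graph with the single edge $\{a,b\}$ of weight $1$, and let $Q=f\T\tilde Lf$ with $f=e_a-e_b$. The mean of $Q$ is $2w$ on the first input and at least $2w+2$ on the second. For matrices, compare the columns $(w,-w)\T$ and $(w+1,-w)\T$, and let $Q=\tilde C$. The means are $3w^2$ and $3w^2+2w+\frac12$. In both cases the ratio of the means is at least $1+\frac1{2w}$.

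Let $\theta=\frac1{5w}$, so that $(1-\theta)(1+\frac1{2w})>1+\theta$, and let $p=2e^{-\theta^2r/8}$. Consider the event that $Q$ exceeds $1+\theta$ times the smaller mean. By Theorem~\ref{thm:JL}, it has probability at most $p$ on the first input and at least $1-p$ on the second. Privacy gives $1-p\le e^\epsilon p+\frac12$, hence $4e^\epsilon p\ge1$. Therefore
\[
\epsilon+\ln8\ \ge\ \frac{r}{200w^2}\ \ge\ \frac{\epsilon^2}{204800\,\ell\kappa^2}.
\]
Since $\ell\kappa^2\ge1$, this implies $\epsilon\le C\ell\kappa^2$.
\end{proof}

For example, take $\delta=\frac12$, $\epsilon=\sqrt r$ and $r$ large. Then $w\ge7$ and $\epsilon>C\ell\kappa^2$, so neither algorithm is private with its original threshold. Some upper bound on $\epsilon$ is thus a necessary part of those statements.

\end{document}
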